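# FAITHFUL RULE EXTRACTION FOR MULTI-CHAIN MODELS AT NEAR-QUADRATIC COST IN THE CUTOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Chain (MC) models fill a missing table cell by comparing a weighted count of database paths with a threshold. Every such model has an equivalent set of rules, but the known extraction algorithm takes $C^{\Theta(m)}$ steps in the worst case. Here $m$ is the number of path types that the model counts, and $C$ is the cutoff beyond which counts no longer matter. In this paper, we remove $m$ from the exponent of $C$. We extract an equivalent program of size $2^{O(m)}C^2$, up to factors polynomial in the size of the model, and our bound on the number of rules does not depend on $C$. The program uses the same predicates, connectives and one-step semantics as the earlier one. We prove that size $\Omega(2^mC^2)$ is necessary in this language, and that the previously used rule shape requires $(C/m)^{m-1}$ rules. We also show that helper predicates make the optimal dependence on $C$ near-linear.

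## 1 INTRODUCTION

A learned model is easier to audit if it can be replaced by rules that make exactly its predictions on every input. Such rules are called *faithful*. Tena Cucala et al. (2022) studied faithfulness for Neural-LP (Yang et al., 2017). Wang et al. (2024) obtained faithful rules for DRUM (Sadeghian et al., 2019) by using inequalities to count paths.

*Faithful Rule Learning for Tabular Data Cell Completion* (Anonymous, n.d.), which we call the MC paper, extends this approach to tables. Its Theorem 4.4 extracts a faithful program from any MC model, with a stated running time of $O(C^{\delta^L\nu^{2L}})$ for $\delta$ predicates, maximum arity $\nu$ and depth $L$. The algorithm inspects every combination of counts up to the cutoff $C$, for each of $m\le\nu\,\delta^L\nu^{2L}$ path types. The cutoff is roughly the threshold divided by the smallest positive path weight, so it can be very large. For example, a threshold of $1/2$ and a product of three parameters equal to $10^{-3}$ give $C>10^8$.

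We show that this enumeration can be avoided. The rules of the MC paper already contain disjunctions of inequalities, but each disjunction concerns a single path type. Once a disjunction may concern two types, a rule can use pairs of paths as truth values and check the threshold itself. Inequalities cannot force these truth values to behave correctly. We therefore arrange that any misbehaviour exhibits additional paths, whose weight makes up for the error.

Our contributions are: (i) a cover of the minimal accepted count vectors by $2^{O(m)}$ boxes (Section 3); (ii) a faithful extraction algorithm that writes one rule of near-quadratic size per box, which is our main result (Section 4); (iii) nearly matching lower bounds (Section 5); and (iv) bounds for programs with helper predicates (Section 6).

Table 1: Worst-case size of faithful programs for $C\ge 2m$. Upper bounds omit factors polynomial in the size of the model.

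| Rule language | Upper bound | Lower bound |
|---|---|---|
| MC rules | $C^{O(m)}$ (MC paper) | $(C/m)^{m-1}$ (Theorem 5.1) |
| Same predicates, connectives and semantics | $2^{O(m)}C^2$ (Theorem 4.3) | $(2^m-1)C^2/8$ (Theorem 5.1) |
| With helper predicates | $C$ (Theorem 6.1) | $C$ (Theorem 6.1) |

## 2 BACKGROUND

**Datasets and Paths.** Fix predicates $P_1,\dots,P_\delta$ of maximum arity $\nu\ge2$. A *dataset* is a finite set of facts. It stores a complete row as a fact over $P_h$, and a row whose $t$-th cell is missing as a fact over $P_h^t$, which has arity $|P_h|-1$. We call $(h,t)$ a *column*.

A *step* is a triple $(P_k,p,q)$, where $p\ne q$ are positions of $P_k$. We number the steps $1,\dots,K-1$, so $K\le\delta\nu^2$. A *path schema* $\omega$ is a sequence of $\ell\ge0$ steps, and $\top$ is the empty one. A sequence of constants $c_0,\dots,c_\ell$ is an *$\omega$-path* if, whenever the $j$-th step is $(P_k,p,q)$, some fact over $P_k$ has $c_{j-1}$ in position $p$ and $c_j$ in position $q$. As in the rules of the MC paper, only complete rows support paths.

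**MC Models.** An MC model $\mathcal M$ of rank $N$ and depth $L$ has a threshold $\beta\ge0$ and a tensor $\mathbf b^{h,t}\in[0,1]^{N\times L\times K}$ for each column. For a given column, the weight of a schema is

$$\mathtt{wt}(\omega)=\sum_{(d_1,\dots,d_L)}\ \sum_{k=1}^N\ \prod_{j=1}^L\mathbf b^{h,t}(k,j,d_j),\tag{1}$$

where the outer sum ranges over the lists that spell $\omega$ once all entries $K$ are deleted. A *channel* of the column is a pair $i=(r,\omega)$ such that $r\ne t$ is a position of $P_h$ and $w_i:=\mathtt{wt}(\omega)>0$. Channels are the path types of Section 1.

Consider an incomplete row $P_h^t((c_r)_{r\neq t})$ and a candidate constant $c$. Their *count vector* $\mathbf n$ lists, for each channel $(r,\omega)$, the number of $\omega$-paths from $c_r$ to $c$. By Lemma 3.4 and Corollary C.1 of the MC paper, the model derives the row completed with $c$ exactly when

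$$\mathbf w\cdot\mathbf n>\beta.\tag{2}$$

The reader may take (1) and (2) as the definition of the model.

The *cutoff* of channel $i$ is $C_i=1$ if its schema has length at most one, and $C_i=\lfloor\beta/w_i\rfloor+1$ otherwise. Let $C$ be the largest cutoff, and let $m\le(\nu-1)K^L$ be the largest number of channels of a column. Columns without channels derive nothing, and we ignore them. Parameters are rational, and $\|\mathcal M\|$ is the bit length of the model. Both $\log C$ and the bit length of each weight are polynomial in $\|\mathcal M\|$.

**Rules.** A *clause* is a disjunction of inequalities $u\not\approx v$. A *flat rule* has a head atom and a body that is a conjunction of atoms and clauses. It uses only the predicates $P_h$ and $P_h^t$, and each of its variables occurs in a body atom. A flat program is applied once: it derives the heads of those rule instances whose bodies hold in the input. It is *faithful* to $\mathcal M$ if it derives the same facts as $\mathcal M$ on every dataset. Its *size* is its number of symbols.

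Let $\omega$ have length $\ell\ge1$. A *copy* of $(r,\omega)$ is a chain of $\ell$ atoms describing an $\omega$-path with *linking variables* $z_0=x_r,z_1,\dots,z_\ell=y$. Its other positions hold pairwise distinct variables, and all variables except $x_r$ and $y$ are private to the copy. For two copies $U,V$ of the same pair, the *comparison*

$$U\not\approx V\ :=\ \bigvee_{j=1}^{\ell-1}z_j^U\not\approx z_j^V$$

says that they are grounded to different paths. Every *MC rule*, the shape used in the MC paper, has the form

$$P_h(x_1,\dots,x_{t-1},y,x_{t+1},\dots,x_{|P_h|})\leftarrow P_h^t((x_r)_{r\ne t})\wedge\text{copies}\wedge\text{clauses},\tag{3}$$

where each clause is a single comparison and some $x_r$ may be replaced by $y$ throughout. Our rules also have form (3), but a clause may join several comparisons.

## 3 COVERING THE MODEL BY BOXES

Fix a column with channel set $I$. A vector in $\Gamma=\prod_{i\in I}\{0,\dots,C_i\}$ is *winning* if it satisfies (2). A channel of length at most one has at most one path between given endpoints, and every other channel has $w_iC_i>\beta$. Truncating counts at the cutoffs therefore does not affect (2). Hence the model makes a prediction exactly when the count vector dominates a minimal winning vector.

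**Definition 3.1.** A *box* is a pair $\mathbf a,\mathbf s\in\mathbb N^I$ with $\mathbf a+\mathbf s\in\Gamma$. It contains the integer vectors between $\mathbf a$ and $\mathbf a+\mathbf s$. It is *balanced* if:

- (B1) $s_i=0$ whenever $a_i\le1$;
- (B2) $\mathbf w\cdot\mathbf s\le\mathbf w\cdot\lfloor\mathbf a/2\rfloor$, with rounding taken componentwise;
- (B3) $\mathbf a+\mathbf s$ is winning.

Intuitively, $\mathbf a$ counts mandatory paths and $\mathbf s$ counts optional ones. By (B2), one extra path for each mandatory pair weighs at least as much as all the optional paths.

**Lemma 3.2.** *In time $2^{O(m)}\|\mathcal M\|^{O(1)}$, one can list at most $3\cdot15^m$ balanced boxes that together contain every minimal winning vector.*

The bound does not involve $C$ because a box needs to determine the total score only up to a constant factor. All proofs are in Appendix B.

## 4 FAITHFUL RULE EXTRACTION WITH ONE RULE PER BOX

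### 4.1 BOX RULES

Fix a balanced box and put $\lambda=\lceil\log_2(C+1)\rceil$. A box may contain both winning and losing vectors, so we first express the exact test as a propositional formula.

**Lemma 4.1.** *In time polynomial in $m$ and $\|\mathcal M\|$, one can construct a CNF $\psi$ of size $O(m^4\lambda^2)$ with the following property. Its first $|I|\lambda$ variables, called inputs, encode a vector $\mathbf e\in\mathbb N^I$ in binary. An assignment to the inputs extends to a model of $\psi$ if and only if $\mathbf e\le\mathbf s$ and $\mathbf a+\mathbf e$ is winning.*

Let $v_1,\dots,v_\eta$ be the variables of $\psi$. For $1\le k\le s_i$, we also need a CNF $\psi_{i,k}$ expressing $e_i<k$. It has one disjunction for each bit position $p$ at which $k-1$ has a zero. That disjunction says that $e_i$ has a zero at $p$, or at some more significant position where $k-1$ has a one. Thus $\psi_{i,k}$ has at most $\lambda$ disjunctions, each with at most $\lambda$ literals.

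For each channel $i$ with a nonempty schema, the rule contains the following copies:

- $\lfloor a_i/2\rfloor$ *blocks*, where a block $X$ consists of two *anchors* $X^0,X^1$ and further copies $X_1,\dots,X_\eta$;
- one *single* copy, if $a_i$ is odd;
- *spares* $Z_{i,1},\dots,Z_{i,s_i}$.

The *predecessors* of $Z_{i,k}$ are the non-spare copies of channel $i$ and the spares $Z_{i,k'}$ with $k'<k$. A block $X$ translates propositional literals into comparisons:

$$[v_j]_X:=(X_j\not\approx X^0),\qquad[\neg v_j]_X:=(X_j\not\approx X^1).$$

For a disjunction $\chi$ of literals, $[\chi]_X$ is the disjunction of their translations, which is a clause.

Finally, we assign blocks to spares. Lay out the blocks of all channels as consecutive half-open intervals starting at $0$, giving length $w_i$ to a block of channel $i$. Lay out all spares in the same way, again starting at $0$. A block *guards* a spare if their intervals intersect. By (B2), the interval of each spare is covered by the intervals of its guards.

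**Definition 4.2.** The *box rule* of $(\mathbf a,\mathbf s)$ has form (3), with the copies above. The variable $x_r$ is replaced by $y$ whenever $(r,\top)$ is a channel with $a_{(r,\top)}=1$. The clauses are:

- (R1) $X^0\not\approx X^1$ for each block $X$, and $U\not\approx V$ for any two non-spare copies of one channel that do not lie in a common block;
- (R2) $[\chi]_X$ for each block $X$ and each disjunction $\chi$ of $\psi$;
- (R3) $[\neg v]_X\vee[v]_Y$ for all distinct blocks $X,Y$, of any channels, and each input $v$;
- (R4) $[\chi]_X\vee(Z_{i,k}\not\approx U)$ for each spare $Z_{i,k}$, each of its guards $X$, each of its predecessors $U$, and each disjunction $\chi$ of $\psi_{i,k}$.

By (B1), comparisons arise only in channels with $a_i\ge2$, whose schemas have length at least two. Each clause involves at most two channels.

In the intended grounding, each block uses two paths and so encodes a truth assignment. Clauses (R2) and (R3) make all blocks agree on a vector $\mathbf e$ for which $\mathbf a+\mathbf e$ is winning. Clauses (R4) then demand $e_i$ additional paths in channel $i$. A block can escape these constraints by using a third path, but that path also contributes to the model's score. The interval layout ensures that these contributions cover the weight of the spares left unchecked.

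### 4.2 FAITHFUL RULE EXTRACTION

---
**Algorithm 1:** Rule Extraction by Balanced Boxes.

**Input:** An MC model $\mathcal M$. **Output:** A flat program $\mathcal R$.

1. Set $\mathcal R:=\emptyset$ and compute all weights by (1).
2. For each column, list the balanced boxes of Lemma 3.2.
3. For each listed box, construct $\psi$ and the guards, and add the box rule to $\mathcal R$.
4. Return $\mathcal R$.
---

**Theorem 4.3.** *For every MC model $\mathcal M$, Algorithm 1 returns a faithful flat program without constants. The program has at most $3\cdot15^m$ rules per column, each of size $O(L\nu m^9C^2\log^4(2C))$. The running time is*

$$\big(K^L+2^{O(m)}C^2\big)\cdot\|\mathcal M\|^{O(1)}.$$

For a fixed schema and depth, every model thus has a faithful program with $O(1)$ rules and total size $O(C^2\log^4(2C))$, whatever its rank and numerical precision.

## 5 LOWER BOUNDS FOR FAITHFUL PROGRAMS

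Fix any schema, a predicate $P_h$ of arity $\nu$, and a depth $L\ge2$. Let $\mathcal M_C$ be the rank-one model with $\beta=C-1$ and $\mathbf b^{h,\nu}(1,j,d)=1$ for all $j$ and all $d<K$. All its other parameters are zero. It has cutoff $C$ and $m=(\nu-1)(K-1)^L$ channels, each of length $L$ and weight one.

**Theorem 5.1.** *Let $\mathcal R$ be a flat program faithful to $\mathcal M_C$.*

*(a) If $C\ge2m$, then $\mathcal R$ has at least $2^m-1$ rules that each contain at least $C^2/8$ inequalities.*

*(b) If every rule of $\mathcal R$ is an MC rule or is free of disjunction, then $\mathcal R$ has at least $\binom{C+m-1}{m-1}\ge(C/m)^{m-1}$ rules.*

By (a), neither the exponent $2$ of $C$ nor the exponential dependence on $m$ in Theorem 4.3 can be improved. By (b), our bound cannot be reached by pruning the output of the earlier algorithm. For one ternary predicate and $L=2$, for example, MC programs need $\Omega(C^{71})$ rules, whereas ours have total size $O(C^2\log^4C)$.

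Part (b) also shows that the exponent stated in Theorem 4.4 of the MC paper needs a correction: Equation 9 of its proof has an additional factor $\nu-1$, which the statement drops. For one predicate of arity four and $L=2$, we have $m-1=431>256=\delta^L\nu^{2L}$.

## 6 RULE VARIANT WITH HELPER PREDICATES

The factor $2^m$ disappears in a richer language. A *helper program* is a Datalog program with inequalities whose rule heads use new predicates. It may mention constants, and it is evaluated to its least fixpoint. It is faithful if, on every dataset, designated predicates $\mathit{Out}_h$ hold exactly the rows that the model derives for $P_h$.

**Theorem 6.1.** *Given $\mathcal M$ and its cutoff $C$, one can construct a faithful nonrecursive helper program in time $C\cdot\|\mathcal M\|^{O(1)}$. Every helper program faithful to $\mathcal M_C$, even a recursive one, has a rule with at least $C$ variables.*

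The upper bound adapts the guess-and-verify construction of Gottlob & Schwentick (2012).

## 7 LIMITATIONS AND FUTURE WORK

Our results are worst-case bounds, and we report no experiments. Theorem 4.3 helps when $C$ is large, but its factor $2^{O(m)}$ remains prohibitive for large schemas. The best base lies between $2$ and $15$, and we do not know whether the logarithmic factors are needed. Box rules are also harder to read than MC rules because they contain an arithmetic test. They do still explain individual predictions: the proof of soundness shows that the paths used by any one grounding already outweigh the threshold.

## REFERENCES

Anonymous. Faithful rule learning for tabular data cell completion. Manuscript, n.d.

A. Chandra and P. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.

C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.* 35, 2005.

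A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 1976.

G. Gottlob and T. Schwentick. Rewriting ontological queries into small nonrecursive Datalog programs. *KR*, 2012. arXiv:1106.3767.

S. Kikot, R. Kontchakov, V. Podolskii, and M. Zakharyaschev. Exponential lower bounds and separation for query rewriting. *ICALP*, 2012.

P. Kolaitis and M. Vardi. On the expressive power of Datalog: tools and a case study. *J. Comput. Syst. Sci.* 51, 1995.

A. Sadeghian, M. Armandpour, P. Ding, and D. Z. Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. *NeurIPS*, 2019.

D. Tena Cucala, B. Cuenca Grau, and B. Motik. Faithful approaches to rule learning. *KR*, 2022.

G. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic II*, 1968.

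X. Wang, D. Tena Cucala, B. Cuenca Grau, and I. Horrocks. Faithful rule extraction for differentiable rule learning models. *ICLR*, 2024.

D. Xu, T. Katzke, and E. Müller. Logic gate graph neural networks with exact count-preserving rules. arXiv:2612.02147, 2026.

F. Yang, Z. Yang, and W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. *NeurIPS*, 2017.

## A EXTENDED RELATED WORKS

**Faithful Rule Learning.** The closest works are the MC paper and Wang et al. (2024). The path-count semantics, the cutoffs and the use of comparisons for counting come from them. Both enumerate combinations of counts. Xu et al. (2026) similarly express a summed count in a graph network as a disjunction over all ways of distributing it.

**Succinct Query Rewriting.** Gottlob & Schwentick (2012) simulate Boolean gates with two constants and helper predicates. Kikot et al. (2012) prove lower bounds for rewritings that cannot rely on such constants. In a flat rule, no helper predicate is available to confine a variable to two values. The guards in Section 4 address this difficulty.

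**Borrowed Techniques.** Reading truth values relative to two anchors is familiar from reductions to graph colouring (Garey et al., 1976). Guessing rounded contributions with a bounded sum, as in Lemma 3.2, is a device from approximation schemes (Chekuri & Khanna, 2005). Theorem 5.1 builds on the canonical-database method of Chandra & Merlin (1977). The lower bound in Theorem 6.1 is a pebble argument in the style of Kolaitis & Vardi (1995).

## B PROOFS

### B.1 PROOF OF LEMMA 3.2

**Construction.** Enumerate all partitions $I=I_0\cup I_1\cup G$, allowing empty parts. Put $g=|G|$ and $\beta'=\beta-\sum_{i\in I_1}w_i$. Set $(a_i,s_i)=(0,0)$ on $I_0$ and $(a_i,s_i)=(1,0)$ on $I_1$. If $g=0$, this is a candidate box.

If $g>0$ and $\beta'>0$, put $\theta=\beta'/(4g)$. For each $\kappa\in\mathbb N^G$ with $\sum_i\kappa_i\le4g+4$, consider the integer intervals

$$J_i=\{k\in\mathbb Z:2\le k\le C_i,\ \ \kappa_i\theta\le w_ik\le(\kappa_i+1)\theta\}\qquad(i\in G).$$

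If all are nonempty, form a candidate with $a_i=\min J_i$ and $a_i+s_i=\max J_i$ on $G$. Output the candidates that are balanced.

**Number of Boxes.** By the binomial theorem, $\binom{5g+4}{g}4^{-g}\le(5/4)^{5g+4}$. The number of choices of $\kappa$ is therefore

$$\binom{5g+4}{g}\le(5/4)^4\big(4\,(5/4)^5\big)^g\le3\cdot13^g.$$

There are at most $\sum_g\binom{|I|}{g}2^{|I|-g}\cdot3\cdot13^g=3\cdot15^{|I|}$ choices in total. Each is processed in time polynomial in $m$ and $\|\mathcal M\|$.

**Coverage.** Let $\mathbf n$ be a minimal winning vector. Let $I_0$, $I_1$ and $G$ be the channels with $n_i=0$, $n_i=1$ and $n_i\ge2$, respectively. If $G$ is empty, the candidate $(\mathbf n,\mathbf 0)$ is balanced.

Otherwise, put $W=\sum_{i\in G}w_in_i$, so that $W>\beta'$. The lightest channel of $G$ has weight at most $W/(2g)$. Lowering its count gives a losing vector, so $\beta'\ge W(1-\frac1{2g})>0$. Hence $W\le\beta'(1+1/g)$.

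The numbers $\kappa_i=\lfloor w_in_i/\theta\rfloor$ thus sum to at most $W/\theta\le4g+4$. For this choice we have $n_i\in J_i$, so the candidate contains $\mathbf n$. It satisfies (B1) by construction, and (B3) because $\mathbf n$ is winning.

For (B2), note that $w_is_i\le\theta$ on $G$, so $\mathbf w\cdot\mathbf s\le\beta'/4$. Since $\lfloor k/2\rfloor\ge k/3$ for integers $k\ge2$,

$$\mathbf w\cdot\lfloor\mathbf a/2\rfloor\ \ge\ \frac13\sum_{i\in G}w_ia_i\ \ge\ \frac13\Big(W-\frac{\beta'}4\Big)\ >\ \frac{\beta'}4\ \ge\ \mathbf w\cdot\mathbf s.\qquad\square$$

### B.2 PROOF OF LEMMA 4.1

We use the following theorem of Frank & Tardos (1987). Given $\mathbf u\in\mathbb Q^d$ and a positive integer $\Lambda$, one can compute in polynomial time a vector $\tilde{\mathbf u}\in\mathbb Z^d$ with $\|\tilde{\mathbf u}\|_\infty\le2^{4d^3}\Lambda^{d(d+2)}$ such that $\mathbf u\cdot\mathbf z$ and $\tilde{\mathbf u}\cdot\mathbf z$ have the same sign for every $\mathbf z\in\mathbb Z^d$ with $\|\mathbf z\|_1<\Lambda$.

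Apply it to $(\mathbf w,\beta)$ with $\Lambda=mC+2$, and consider the vectors $\mathbf z=(\mathbf n,-1)$ for $\mathbf n\in\Gamma$. We obtain integer weights and a threshold of $O(m^3\lambda)$ bits that define the same winning vectors.

Testing whether $\mathbf e\le\mathbf s$ and $\mathbf a+\mathbf e$ is winning now takes $O(m\lambda)$ additions and comparisons of $O(m^3\lambda)$-bit integers. This gives a Boolean circuit with $O(m^4\lambda^2)$ binary gates. Following Tseitin (1968), introduce a variable for each gate, describe each gate by constantly many disjunctions, and require the output to be true. $\square$

### B.3 PROOF OF THEOREM 4.3

Conditions (B1) and (B3), together with $\beta\ge0$, imply $\mathbf a\ne\mathbf 0$. Hence $y$ occurs in a body atom, and every box rule is a flat rule.

**Soundness.** Take a grounding that satisfies the body of a box rule in a dataset. The incomplete row is then in the dataset. Let $\mathbf n$ be the count vector of this row and the value of $y$. We show that $\mathbf w\cdot\mathbf n>\beta$.

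Each copy of channel $i$ is grounded to one of the $n_i$ paths of that channel. By (R1), each block uses at least two distinct paths. Call a block *Boolean* if it uses exactly two, and let $u_i$ be the number of non-Boolean blocks of channel $i$. Call a spare *fresh* if its path differs from the paths of all its predecessors, and let $f_i$ be the number of fresh spares of channel $i$.

By (R1), the blocks and the single copy of a channel use pairwise disjoint sets of paths. Together they use at least $a_i+u_i$ paths, and each fresh spare adds another. Thus

$$\mathbf n\ge\mathbf a+\mathbf u+\mathbf f.\tag{4}$$

This also holds for a channel $(r,\top)$, where $u_i=f_i=0$ and $a_i=1$ forces $x_r=y$.

*Case 1: no block is Boolean.* This includes the case of a rule without blocks. Here $\mathbf u=\lfloor\mathbf a/2\rfloor$, so (4), (B2) and (B3) give $\mathbf w\cdot\mathbf n\ge\mathbf w\cdot(\mathbf a+\mathbf s)>\beta$.

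*Case 2: some block is Boolean.* In a Boolean block $X$, each $X_j$ has the path of exactly one anchor. Set $v_j$ to true if that anchor is $X^1$, and to false otherwise. A literal is true under this assignment exactly when its translation by $X$ holds.

By (R2), the assignment satisfies $\psi$. By (R3), all Boolean blocks agree on the inputs. They therefore encode one vector $\mathbf e\le\mathbf s$, and $\mathbf w\cdot(\mathbf a+\mathbf e)>\beta$.

Call $Z_{i,k}$ *missing* if $k\le e_i$ and it is not fresh. A missing spare has no Boolean guard. Indeed, the assignment of such a guard would falsify a disjunction of $\psi_{i,k}$, and (R4) would then make the spare fresh.

The interval of each missing spare is consequently covered by intervals of non-Boolean blocks. Since the intervals of the spares are disjoint, the missing spares have total weight at most $\mathbf w\cdot\mathbf u$. It follows that $\mathbf w\cdot\mathbf f\ge\mathbf w\cdot\mathbf e-\mathbf w\cdot\mathbf u$. By (4),

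$$\mathbf w\cdot\mathbf n\ \ge\ \mathbf w\cdot\mathbf a+\mathbf w\cdot\mathbf u+\mathbf w\cdot\mathbf f\ \ge\ \mathbf w\cdot(\mathbf a+\mathbf e)\ >\ \beta.$$

**Completeness.** Suppose the model completes a row with $c$. The count vector dominates a minimal winning vector. By Lemma 3.2, that vector equals $\mathbf a+\mathbf e$ for a listed box $(\mathbf a,\mathbf s)$ and some $\mathbf 0\le\mathbf e\le\mathbf s$. Fix a model of $\psi$ whose inputs encode $\mathbf e$.

Ground $x_r$ to $c_r$ and $y$ to $c$. This respects the identifications, because $a_{(r,\top)}=1$ implies $c_r=c$. In each channel with a nonempty schema, choose $a_i+e_i$ distinct paths, and give one to each anchor, to the single copy if present, and to each of the first $e_i$ spares. Give any of these paths to the remaining spares; one exists by (B1). In each block, give $X_j$ the path of $X^1$ if $v_j$ is true, and that of $X^0$ otherwise. Copies share only head variables, so these choices extend to a grounding of all body atoms.

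Clauses (R1) hold by the choice of distinct paths. Clauses (R2) and (R3) hold because every block encodes the same model of $\psi$. In (R4), the comparison $Z_{i,k}\not\approx U$ holds if $k\le e_i$, and $[\chi]_X$ holds if $k>e_i$. The rule therefore derives the completed row.

**Size and Time Complexity.** Each channel has at most $C(\eta+2)$ copies, where $\eta=O(m^4\lambda^2)$. There are at most $\sum_i(a_i+s_i)\le mC$ blocks and spares in total. There are also at most $mC$ pairs of a spare and one of its guards, because the corresponding intersections are disjoint and each begins at the left endpoint of a block or a spare. The clauses contain the following numbers of comparisons:

| (R1) | (R2) | (R3) | (R4) |
|---|---|---|---|
| $O(mC^2\eta^2)$ | $O(m^5C\lambda^2)$ | $O(m^3C^2\lambda)$ | $O(mC^2\eta\lambda^2)$ |

A comparison has fewer than $L$ inequalities, and a copy has size $O(L\nu)$. Each rule thus has size $O(L\nu m^9C^2\lambda^4)$.

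Lemma 3.2 bounds the number of rules per column, and there are at most $\delta\nu$ columns. Computing the weights takes time $K^L\|\mathcal M\|^{O(1)}$. The guards are found by merging two sorted lists of intervals, and each symbol of a rule is written in time polynomial in $m$ and $\|\mathcal M\|$. This gives the stated running time. $\square$

### B.4 PROOF OF THEOREM 5.1

**Test Datasets.** All constants below are chosen outside $\mathcal R$. Fix distinct constants $c_1,\dots,c_{\nu-1},c$, and let $\alpha=P_h(c_1,\dots,c_{\nu-1},c)$. For $\mathbf n\in\mathbb N^m$, the dataset $\mathcal D_{\mathbf n}$ contains $P_h^\nu(c_1,\dots,c_{\nu-1})$ and $n_i$ *strands* for each channel $i=(r,\omega)$. A strand is a copy of the channel in which $x_r$ is replaced by $c_r$, $y$ by $c$, and all other variables by distinct constants private to the strand.

We claim that the count vector of $\alpha$ in $\mathcal D_{\mathbf n}$ is $\mathbf n$. In the $j$-th fact of a strand, give height $L-j$ to the constant replacing $z_j$, and height $L-j+1$ to all other constants. This is consistent, with $c_r$ at height $L$ and $c$ at height $0$.

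A step lowers the height by at most one, so every path from $c_r$ to $c$ has length at least $L$. On a path of length $L$, the $j$-th step must use the $j$-th fact of a strand and end at its $z_j$. This constant is private when $0<j<L$, so the path follows a single strand. Since $L\ge2$ and no fact repeats a constant, the path matches only that strand's schema. This proves the claim. In particular, $\mathcal M_C$ derives $\alpha$ from $\mathcal D_{\mathbf n}$ exactly when $\sum_in_i\ge C$.

**Routes.** A *firing* of a rule on $\mathcal D_{\mathbf n}$ is a grounding that satisfies its body and has head $\alpha$. Let $\rho\in\mathcal R$ have a firing $\sigma$ on $\mathcal D_{\mathbf n}$. Its atoms contain no constants, and its head is $P_h(x_1,\dots,x_{\nu-1},y)$ with distinct variables. Regard its body atoms as a dataset $B$ whose elements are variables.

A *route* of channel $(r,\omega)$ is an $\omega$-path in $B$ from $x_r$ to $y$. A variable is *inner* if it occurs at one of the positions $1,\dots,L-1$ of a route. Every firing maps a route onto a strand of the same channel. Hence an inner variable has a unique channel and position, and it is not a head variable. Let $S(\rho)$ be the set of channels that have a route. It depends only on $\rho$, and it is contained in the support of $\mathbf n$.

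**Auxiliary Proposition.** *For each $i\in S(\rho)$, let $\sigma_i$ be a firing of $\rho$ on some $\mathcal D_{\mathbf n^i}$. Let $\tau$ map the variables to new constants, identifying two distinct variables exactly when both are inner of the same channel $i$ and $\sigma_i$ identifies them. If $\tau$ satisfies the clauses of $\rho$, then $\sum_{i\in S(\rho)}n^i_i\ge C$.*

*Proof.* The rule derives its head under $\tau$ from the dataset $B\tau$. By faithfulness, the corresponding counts in $B\tau$ sum to at least $C$. It suffices to show that the count of channel $i$ is at most $n_i^i$ if $i\in S(\rho)$, and zero otherwise.

Compose $\sigma$ with the map that collapses all strands of each channel into one. Variables identified by $\tau$ have the same channel and position, so they have the same image under this composition. We thus obtain a homomorphism $B\tau\to\mathcal D_{(1,\dots,1)}$.

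Let $o_0,\dots,o_L$ be a path of channel $i=(r,\omega)$ in $B\tau$, from $\tau(x_r)$ to $\tau(y)$. The homomorphism maps it onto the strand of $i$. Call $o_j$ *marked* if it is the image of a head variable or an inner variable. If $o_j$ is marked and $0<j<L$, then all its preimages are inner, with channel $i$ and position $j$. The endpoints and the unmarked constants each have a unique preimage.

Take indices $j<k$ such that $o_j$ and $o_k$ are marked and nothing between them is. Lift the steps between them to atoms of $B$. The intermediate preimages are unique, so these atoms form a path in $B$ from a preimage of $o_j$ to a preimage of $o_k$. If $j>0$, prepend the first $j$ steps of a route through the former. If $k<L$, append the last $L-k$ steps of a route through the latter. The result is a route of channel $i$, so $i\in S(\rho)$. Moreover, $k=j+1$, since an intermediate variable would be inner.

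Thus every $o_j$ is marked. Applying $\sigma_i$ to preimages of $o_0,\dots,o_L$ gives a well-defined path of channel $i$ in $\mathcal D_{\mathbf n^i}$. By the definition of $\tau$, this path determines $o_0,\dots,o_L$. There are only $n^i_i$ such paths. $\square$

**Part (a).** For each nonempty set $S$ of channels, choose $\mathbf n$ with support $S$, with one entry equal to $C-|S|+1$, and with all other entries on $S$ equal to one. The entries sum to $C$, so some rule $\rho_S$ has a firing $\sigma$ on $\mathcal D_{\mathbf n}$.

Apply the proposition with every $\sigma_i=\sigma$. Each inequality that is true under $\sigma$ is true under $\tau$, so $\sum_{i\in S(\rho_S)}n_i\ge C$. Hence $S(\rho_S)=S$, and the $2^m-1$ rules $\rho_S$ are distinct.

Now take two strands of the channel with count $C-|S|+1$. Some inequality of $\rho_S$ must have its sides mapped by $\sigma$ to private constants of these two strands, one in each. Otherwise, folding one strand onto the other would preserve every true inequality, and $\rho_S$ would derive $\alpha$ from $C-1$ strands. Different pairs need different inequalities. The rule therefore contains at least $\binom{C-m+1}{2}\ge C^2/8$ inequalities.

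**Part (b).** There are $\binom{C+m-1}{m-1}$ vectors in $\mathbb N^m$ with sum $C$. It suffices to show that no rule $\rho$ of the stated kind has firings $\sigma,\sigma'$ for two such vectors $\mathbf n\ne\mathbf n'$. Suppose it does. Choose $\sigma_i=\sigma$ if $n_i\le n'_i$, and $\sigma_i=\sigma'$ otherwise. We check that $\tau$ satisfies every clause.

A clause consisting of one inequality is true under both $\sigma$ and $\sigma'$, so $\tau$ does not identify its sides.

If $\rho$ is an MC rule, its column is $(h,\nu)$, since it fires on $\mathcal D_{\mathbf n}$. Suppose $\tau$ falsifies a comparison $U\not\approx V$ between copies of length $\ell$. Then $U$ contains an inner variable. A route through this variable meets head variables only at its ends, so it stays within $U$, which gives $\ell\le L$. The heights in $\mathcal D_{\mathbf n}$ give $\ell\ge L$. The linking variables of $U$ and $V$ therefore form routes of one channel $i$. On these variables, $\tau$ makes the same identifications as $\sigma_i$, which satisfies the comparison. This is a contradiction.

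The proposition now gives $C\le\sum_i\min(n_i,n'_i)<C$, which is impossible. $\square$

### B.5 PROOF OF THEOREM 6.1

**Construction.** We treat each column separately, with its own helper predicates apart from $\mathit{Out}_h$. Write $\mathbf x=(x_r)_{r\ne t}$, and let $E$ be the least power of two with $E\ge C+\nu K$. Let $Q$ be the product of the denominators of all parameters, including $\beta$. Then $Q\beta$ and all $Q\,\mathtt{wt}(\omega)$ are integers of polynomial length.

The program contains $\mathit{Bit}(0)$, $\mathit{Bit}(1)$, the truth table of a predicate $\mathit{Nand}$, and rules collecting the input constants in $\mathit{Dom}$. Let $\langle\cdot\rangle$ denote fixed-length binary codes. For each step $d=(P_k,p,q)$, a rule derives $\mathit{Step}(\langle d\rangle,u,v)$ from a $P_k$-atom with $u$ at $p$ and $v$ at $q$. Further rules, the second for each $r\ne t$, are

$$\mathit{Step}(\langle K\rangle,u,u)\leftarrow\mathit{Dom}(u),\qquad\mathit{Src}(\langle r\rangle,\mathbf x,x_r)\leftarrow P_h^t(\mathbf x),$$

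$$\mathit{Rec}(\mathbf x,z_L,R)\leftarrow\mathit{Src}(\mathbf r,\mathbf x,z_0)\wedge\bigwedge_{j=1}^L\mathit{Step}(\mathbf d_j,z_{j-1},z_j)\wedge\bigwedge_k\mathit{Bit}(g_k).$$

Here the *record* $R$ is the tuple $(\mathbf g,\mathbf r,\mathbf d_1,\dots,\mathbf d_L,z_1,\dots,z_L)$, and the *tag* $\mathbf g$ has $1+\log_2E$ bits.

A record has *value* $Q\,\mathtt{wt}(\omega)$ if its tag is zero and its step codes spell $\omega$ followed only by entries $K$. All other records have value zero. For each rank, (1) can be evaluated by dynamic programming over the layer and the number of steps of $\omega$ already read. The value is therefore computed from the record's bits by a circuit constructible in polynomial time.

For $k=2,4,\dots,E$, the predicate $\mathit{Diff}_k(\mathbf x,y,R_1,\dots,R_k)$ lists $k$ distinct records for $(\mathbf x,y)$. For $k=2$, use one rule per coordinate, with two $\mathit{Rec}$-atoms and an inequality at that coordinate. For $\mathit{Diff}_{2k}$, split the records into four equal groups and require $\mathit{Diff}_k$ on each of the six unions of two groups.

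The final rule derives the completed row in $\mathit{Out}_h$ from a $\mathit{Diff}_E$-atom and a circuit checking that the $E$ values sum to more than $Q\beta$. Each gate is a $\mathit{Nand}$-atom, and the output wire is the constant $1$.

**Soundness and Completeness.** Fix a row and a candidate. Records of positive value correspond bijectively to pairs consisting of a channel and one of its paths. Distinct records therefore never count a contribution twice, which gives soundness.

Conversely, suppose (2) holds. Any $C$ such pairs with schemas of length at least two weigh more than $\beta$, and there are fewer than $\nu K$ pairs with shorter schemas. Hence at most $E$ records suffice to exceed $Q\beta$. At least one record exists, and changing its tag supplies enough records of value zero to bring their number to exactly $E$. The final rule then applies.

**Time Complexity.** The sizes of the rules for $\mathit{Diff}_k$ form a geometric series. The final circuit has $E$ value circuits and $E$ adders, each of polynomial size. The total size and construction time are $C\cdot\|\mathcal M\|^{O(1)}$.

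**Lower Bound.** Let $\mathcal D$ and $\mathcal D'$ be test datasets from B.4 with $C$ and $C-1$ strands of one channel, respectively, over constants outside the program. Suppose every rule has fewer than $C$ variables. We claim that if a fact is derivable from $\mathcal D$, then its image under any injective renaming of the strands it mentions into strands of $\mathcal D'$ is derivable from $\mathcal D'$. Here a fact mentions a strand if it contains one of its private constants.

The claim is immediate for input facts. A rule instance mentions at most $C-1$ strands, so an injection defined on the strands of its head extends to all of them. The resulting renaming is injective on the constants of the instance and fixes those of the program, so it preserves inequalities. The renamed body facts are derivable by induction, which proves the claim.

The output fact for $\alpha$ mentions no strand and is derivable from $\mathcal D$. It is therefore derivable from $\mathcal D'$, contradicting faithfulness. $\square$
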